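# A Short Proof of the Factor-Two Guarantee for Greedy Flow Allocation with Rate Adaptation

Claude

*Autonomous unpublished manuscript*

**Index Terms:** Green networking, flow allocation, rate adaptation, greedy algorithm, knapsack cover.

## Abstract

Tang, Mumey, Xing and Johnson gave a greedy algorithm that splits a traffic demand $d$ over candidate paths whose links have step-shaped power functions. Their main theorem says that, on a feasible instance, it routes at least $d-\epsilon$ units at no more than twice the optimal power cost of routing $d$ units. We give a short, self-contained proof of this guarantee for their algorithm, taken with the best solution kept across iterations, as their text prescribes. The core is a single inequality that is preserved from one iteration to the next. We also recover the running time that their analysis gives, under its tacit assumptions of integer data and a bounded number of states per link.

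## I. Introduction

A link that runs at a lower data rate draws less power. When only a few rates are available, its power is a step function of its load, and the way a session is split over its candidate paths determines how many links must move to a higher rate. Finding the cheapest split is the Single-session Flow Allocation with Rate Adaptation Problem (SF-RAP) of Tang *et al.* [1].

Their algorithm repeatedly adds flow where the cost per unit of remaining demand is least. Along the way it tries to finish by placing all the remaining demand on one path. Paths that share links are first merged into bundles. The main result of [1], its Theorem 2, bounds the cost by twice the optimum while allowing a shortfall of $\epsilon$ in the demand.

In this paper, we prove that result by comparing the greedy allocation $x$ with a fixed allocation $y$. The invariant is that there is one unit price at which trading $x_i$ for $y_i$, by buying or selling the difference, costs at most what $y$ pays on coordinate $i$. The contributions are as follows:

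1) We prove the factor of 2 from this invariant, for arbitrary real data and any tie-breaking (Lemma 1). The argument uses no linear program, convex hull or ordering of the greedy ratios.

2) We deduce the general theorem by applying the lemma once to a rounded optimal flow (Theorem 1). For integer data and a bounded number of states per link, we also prove the running time. It takes the form printed in [1] when some paths share a link and $\epsilon\le1$. Otherwise we keep an additive term that the analysis in [1] also contains.

Section II reviews earlier work and Section III defines the problem. Section IV gives the algorithms and proofs, and Section V concludes.

## II. Related Work

The closest work is [1] itself. Its proof stops the run once a single path of the optimum can absorb the remaining demand. It divides the paths into those where the greedy flow exceeds the optimal flow and the others. It then extracts a threshold from the whole history of greedy ratios, separates the two classes by this threshold (its inequality (9)), and bounds the cost by an exchange between the classes. The algorithms, the stopping point, the final one-path completion and the rounding of the optimum used below all come from [1]. Our invariant can be viewed as an inductive form of its inequality (9).

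Comparing allocations through a common price is the multiplier principle of Everett [2], which Fox [3] applied to incremental allocation. For multiple-choice knapsack, the usual greedy analysis follows fixed convex hulls in order of slope [4], [5]. That analysis does not apply directly here, because the greedy ratios change with the remaining demand. Such truncated ratios are familiar from Wolsey's covering algorithm [6].

With link-disjoint paths, the SF-RAP is a knapsack cover problem with non-linear costs. Csirik *et al.* [7] proved a factor of 2 for a greedy heuristic in the 0–1 case. Carnes and Shmoys [8] gave a primal-dual proof for that case, and Fielbaum *et al.* [9] extended the primal-dual approach to non-decreasing costs, using generalized knapsack-cover inequalities. As noted in [9], the classical dynamic program solves the integer problem exactly in pseudo-polynomial time. These results concern other algorithms and do not bound the cost of the algorithm of [1].

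This paper differs from these works in two ways: 1) Compared with [1], a check of one iteration replaces the analysis of the history and the exchange between two classes. 2) Compared with [7]–[9], we analyze the greedy rule of [1] itself, for general step costs. None of the cited results is used in our proofs.

## III. Problem Formulation

Each link $l$ carries an existing load $f_l^{old}$ within its capacity. It has finitely many states, with capacities $c_1<\dots<c_J$ and powers $w_1<\dots<w_J$ that may depend on $l$. Its power $W_l(u)$ at load $u$ is $w_j$ for the least $j$ with $u\le c_j$, and is $\infty$ if $u>c_J$.

Let $P$ be a set of candidate paths between two distinct nodes, using $m_P$ links in all. A *flow* is a vector $f=(f_p)_{p\in P}\ge0$. We write $|f|$ for the sum of the entries of a vector. The incremental power of $f$ is

$$\mathrm{cost}(f)=\sum_l\Big[W_l\Big(f_l^{old}+\sum_{p\ni l}f_p\Big)-W_l(f_l^{old})\Big],\tag{1}$$

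which is non-decreasing in every $f_p$.

**Definition 1 (SF-RAP):** Given the links, the set $P$ and a demand $d>0$, find a flow $f$ with $|f|=d$ of least cost. We denote this cost by $OPT$ and call the instance *feasible* if $OPT<\infty$.

Join two paths if they share a link, and call the connected components *blocks*. A block is either a *solitary path* or a *bundle* of at least two paths. Let $q$ be the number of paths in bundles and $b$ the largest bundle size, with $b=0$ if $q=0$. Different blocks have no link in common, so (1) is a sum of costs over the blocks.

## IV. Flow Allocation Algorithms and Their Analysis

### A. Link-Disjoint Paths

A *step cost* is a non-decreasing, left-continuous function from $[0,\infty)$ to $[0,\infty]$ that vanishes at $0$ and takes finitely many values. Its *step points* are the positive points at which it jumps. The cost of sending $z$ units on a solitary path is a step cost in $z$.

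The algorithm receives step costs $F_1,\dots,F_n$ and a demand $D$. We write $F(x)=\sum_iF_i(x_i)$. A state is a vector $x\ge0$ with remaining demand $R=D-|x|$. A *move* raises one coordinate $x_i$ to a value $z\in(x_i,x_i+R]$, and its *slope* is

$$\frac{F_i(z)-F_i(x_i)}{z-x_i}.\tag{2}$$

Sliding $z$ to the right, until it is a step point or equals $x_i+R$, leaves $F_i(z)$ unchanged and cannot increase (2). Hence the move chosen below has the least slope among *all* moves. The vector $x+Re_j$, where $e_j$ is the $j$-th unit vector, is called a *completion*.

**Algorithm 1** SF-RAP-Greedy-DP$(F_1,\dots,F_n;D)$

- **Step 1.** Set $x=0$ and $R=D$.
- **Step 2.** While $R>0$:
  - Record the completions $x+Re_j$ for $j=1,\dots,n$.
  - Among the moves in which $z$ is a step point of $F_i$ or $z=x_i+R$, choose one of least slope. If that slope is infinite, return FAILURE.
  - Make the move and update $R$.
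- **Step 3.** Record $x$, and return the cheapest recorded vector.

This is the selection rule of [1], which ranks a step point $c>x_i$ by $(F_i(c)-F_i(x_i))/\min\{R,c-x_i\}$. For $c<x_i+R$, that ratio is the slope (2). The remaining step points all lead to the move to $x_i+R$, and the first of them, which ranks best, gives its slope.

**Lemma 1:** Let $y\ge0$ satisfy $|y|\ge D$ and $F(y)<\infty$. Then Algorithm 1 returns a vector of total $D$ and cost at most $F(y)+\max_jF_j(y_j)\le2F(y)$.

*Proof:* While $R>0$, some $i$ has $y_i>x_i$, and the move to $\min\{y_i,x_i+R\}$ has finite slope. So the algorithm does not fail. Every move but the last reaches a new step point, so the run ends with $R=0$.

Stop at the first state in which $x_j+R\le y_j$ for some $j$. Such a state exists, because the final state has $R=0$ and $|x|\le|y|$. We claim that every state up to and including this one has a price $\lambda\ge0$ with

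$$F_i(x_i)+\lambda\,(y_i-x_i)\le F_i(y_i)\qquad\text{for all }i.\tag{3}$$

At the start, $\lambda=0$ works. Suppose (3) holds in a state before the stop, and let $\rho$ be the slope of the move chosen there.

If $\lambda<\rho$, raise $\lambda$ to $\rho$. When $y_i\le x_i$, this does not increase the left side of (3). When $y_i>x_i$, raising $x_i$ to $y_i$ is a move, since we have not yet stopped. Its slope is therefore at least $\rho$, which is exactly (3) at price $\rho$.

Now $\lambda\ge\rho$. The chosen move, of length $\delta$, changes the left side of one inequality by $(\rho-\lambda)\delta\le0$ and leaves the others alone. This proves the claim.

At the stop, summing (3) and using $|y|\ge|x|$ gives $F(x)\le F(y)$. Since $x_j+R\le y_j$, the recorded vector $x+Re_j$ costs at most $F(x)+F_j(y_j)\le F(y)+F_j(y_j)$. ∎

For link-disjoint paths, taking $D=d$ and an optimal flow $y$ shows that Algorithm 1 routes the entire demand at cost at most $2\,OPT$.

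### B. Paths That Share Links

In the general case each block becomes one coordinate. Fix $0<\epsilon<d$ and, if $q>0$, put $h=\epsilon/q$. A *grid flow* on a bundle gives each of its paths a multiple of $h$. For a block $i$, define

$$F_i(z)=\begin{cases}\text{the cost of sending }z\text{ on }i,&i\text{ a solitary path},\\ \text{the least cost of a grid flow on }i\text{ of total }h\lceil z/h\rceil,&i\text{ a bundle}.\end{cases}\tag{4}$$

Removing $h$ units from a path cannot raise the cost of a grid flow. So $F_i$ is non-decreasing, and is a step cost, in both cases.

**Algorithm 2** SF-RAP-Greedy$(P,d,\epsilon)$

- **Step 1.** Find the blocks and set $D=d-\epsilon$.
- **Step 2.** Tabulate each $F_i$ on $[0,D]$, the only range that Algorithm 1 reads. For a bundle, enumerate the grid flows and store a cheapest one for each total.
- **Step 3.** Run Algorithm 1 on these functions with demand $D$, obtaining $x$.
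- **Step 4.** On each block $i$, output the flow that attains $F_i(x_i)$ in (4).

**Theorem 1** (Theorem 2 of [1]): On a feasible instance, for $0<\epsilon<d$, Algorithm 2 returns a flow of total at least $d-\epsilon$ and cost at most $2\,OPT$.

If $d$, the capacities and the existing loads are integers, and each link has $O(1)$ states, then it takes

$$O\big(T^{\,b+2}\,q\,m_P+d\,m_P\big)\tag{5}$$

arithmetic operations, where $T=dq/\epsilon+b+2$. For $q>0$ and $\epsilon\le1$, this is $O\big((dq/\epsilon+b+2)^{b+2}q\,m_P\big)$.

*Proof:* Take an optimal flow and round it down to a multiple of $h$ on each of the $q$ paths in bundles. This loses at most $\epsilon$ units and does not raise the cost. If $y_i$ is the resulting total on block $i$, then $|y|\ge D$ and, by (4), $F(y)\le OPT$. By Lemma 1, Step 3 returns $x$ with $|x|=D$ and $F(x)\le2\,OPT$. The output has total at least $|x|$ and cost $F(x)$.

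It remains to count operations. Each link lies on at most $b+1$ paths, so Steps 1 and 4 take $O((b+1)m_P)$. The solitary paths have $O(m_P)$ step points in all. These are integers, and the tables for these paths take $O(dm_P)$. In a bundle, each path has at most $\lceil D/h\rceil+1\le T$ possible flow values. Thus each of the at most $q$ bundles needs at most $T^b$ evaluations of cost $O(bm_P)$, for a total of $O(T^{b+1}qm_P)$.

An iteration of Algorithm 1 scans $O(m_P+qT)$ candidate moves and completions. Every move but the last ends at a step point. Such a move advances a bundle by at least $h$, which happens at most $T$ times. It advances a solitary path by at least $1$ and to a new step point, which happens $O(\min\{d,m_P\})$ times. So Step 3 takes

$$O\big((T+\min\{d,m_P\})(m_P+qT)\big)=O\big(Tm_P+qT^2+dm_P+qTm_P\big).$$

All these terms lie within (5), since $T=2$ when $q=0$. Finally, $d\le T$ when $q>0$ and $\epsilon\le1$. ∎

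**Remark 1 (the running time in [1]):** The assumptions behind (5) are tacit in [1], which counts $O(d)$ augmentations and finds all step points in $O(m_P)$ time. That analysis also incurs the term $dm_P$, and drops it as dominated. The term cannot be dropped when $q=0$, where the printed bound is zero, and we do not claim that it can be dropped for large $\epsilon$. The bounds on flow and cost need none of these assumptions.

**Remark 2 (the pseudocode in [1]):** In two places we follow the text and proof of [1] rather than its printed pseudocode. First, a move raises a flow *to* a step point, not *by* it. Second, the best completion is kept across iterations instead of being reset in each one.

The second point is essential. Take $n$ disjoint paths of capacity $1$ and costs $1,\frac12,\dots,\frac1n$, one more of capacity $n$ and cost $2$, and demand $n$. The greedy moves use only the unit paths. Every completion in the last iteration then costs at least $1+\frac12+\dots+\frac1n$, while $OPT\le2$.

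## V. Conclusions

We proved the factor-two guarantee for the greedy SF-RAP algorithm from the single invariant (3). Until one coordinate of a comparison solution can absorb the remaining demand, the greedy allocation costs no more than that solution. At that point, one completion adds at most the cost of that coordinate. Applying this once to a rounded optimum handles paths that share links, with a shortfall of at most $\epsilon$ in the demand.
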